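# AVERAGE COST MARKOV CONTROL PROCESSES WITH WEIGHTED NORMS: A GAP CRITERION FOR CANONICAL POLICIES AND THE EXACT RADIUS OF SOLVABILITY

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study Markov control processes on Borel spaces whose transition law is setwise continuous in the action and integrates a weight function $v$. The cost is bounded below and inf-compact in the action, and *one* stationary policy satisfies a Foster–Lyapunov inequality. To such a model we attach a *gap*, which measures the excess cost of staying in negligible sets of states. If the gap is positive, then the average cost optimality equation has a nonnegative $v$-bounded solution whose constant is the vanishing discount limit, and an optimal canonical policy exists. Conversely, the gap is exactly the distance from the given cost to the costs without such a solution. For compact action sets and a uniform geometric drift condition, we also obtain the exact distance to the costs with no $v$-bounded solution at all. The existence theorem of Gordienko and Hernández-Lerma corresponds to an infinite gap.

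*Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, average cost optimality equation, canonical policy, weighted norms, essential value, perturbation of the cost.

**1. Introduction.** Gordienko and Hernández-Lerma [10] solved the *average cost optimality equation* (ACOE) in a weighted norm. They assumed that all stationary policies are positive Harris-recurrent and share a minorization and a drift inequality, and that the transition law is continuous in weighted total variation. Later work removed the last hypothesis but kept ergodicity conditions on all policies [12, Chapter 10], [14, 21]. A second line of work lets a *near-monotone* or coercive cost penalize instability, and uses irreducibility, small sets or Feller properties [3, 4, 7, 17]. A third postulates bounds on the relative discounted costs [8, 20, 22]. Such bounds lead to the *average cost optimality inequality* (ACOI), but they do not in general give the equation [6]. All these conditions are sufficient ones. Characterizations of solvability for *all* costs are known for finite state spaces [1, 13] and for certain denumerable models [5].

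Here we treat a *given* cost on a Borel space. We assume setwise continuity and inf-compactness in the action, integrability of the weight, and the existence of one stabilizing policy. All other policies may be transient or have uncountably many ergodic classes. We define a number $\Gamma(c)\in[0,\infty]$ and prove two facts about nonnegative $v$-bounded solutions of the ACOE whose constant is the vanishing discount limit. Such a solution exists when $\Gamma(c)>0$. Moreover, $\Gamma(c)$ is the infimum of the oscillations of the perturbations of $c$ that destroy existence. So $\Gamma(c)>0$ is the weakest sufficient condition that is stable under small perturbations of the cost. Under a uniform drift condition like that of [10], both restrictions on the solution can be dropped.

The closest precedent known to us is the finite-dimensional criterion of Lins [16] for a nonempty bounded set of nonlinear eigenvectors. The comparison of an optimal value with a value "at infinity" goes back to Persson's description of the essential spectrum [18]. Versions of it appear in [2, 4] and in ergodic optimization [19]. The role of absorbing sets is suggested by [13].

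The results are stated in Section 2 and proved in Sections 3–6. Section 7 gives ways of estimating the gap, recovers the theorems of [10], and computes an example. The selection theorem we need is in Section 8.

## 2. The control model and main results

Consider a control model $(X,A,Q,c)$ with Borel spaces $X$ and $A$ and nonempty action sets $A(x)$. The set $\mathbb K:=\{(x,a):a\in A(x)\}$ is Borel, $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and $c:\mathbb K\to\mathbb R$ is measurable. We write $\Delta$ for the set of all policies and $\Delta_0$ for the deterministic stationary ones. Put
$$Qu(x,a):=\int_X u(y)\,Q(dy\mid x,a),\qquad Tu(x):=\inf_{a\in A(x)}[c(x,a)+Qu(x,a)].$$
For $f\in\Delta_0$, the symbols $c_f$ and $Q_f$ denote $c$ and $Q$ evaluated at $a=f(x)$.

Fix a measurable weight $v:X\to[1,\infty)$. Let $\Phi_v$ be the space of measurable functions $u$ with $\|u\|_v:=\sup_X|u|/v<\infty$, and let $\Phi_v^+$ consist of its nonnegative members. Let $B(X)$ be the Banach space of bounded measurable functions. For $g\in B(X)$ we put $\operatorname{osc}g:=\sup g-\inf g$, and $c+g$ is the cost $c(x,a)+g(x)$.

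ASSUMPTION 2.1. (a) $c$ is bounded below, and $\{a\in A(x):c(x,a)\le r\}$ is compact for all $x\in X$ and $r\in\mathbb R$;

(b) $a\mapsto Qu(x,a)$ is continuous on $A(x)$ for all $x\in X$ and $u\in B(X)$;

(c) $Qv(x,a)<\infty$ for all $(x,a)\in\mathbb K$;

(d) there is at least one *supersolution*, that is, a triplet $(r,h,f)\in\mathbb R\times\Phi_v^+\times\Delta_0$ with
$$c_f+Q_fh\le r+h.\tag{2.1}$$

If $c$ satisfies this assumption, so does $c+g$ for every $g\in B(X)$. The average cost and the optimal average and discounted costs are
$$J(\delta,x):=\limsup_{n\to\infty}\frac1nE_x^\delta\sum_{t=0}^{n-1}c(x_t,a_t),\qquad J^*(x):=\inf_\Delta J(\delta,x),$$
$$V_\beta(x)=V_\beta(x;c):=\inf_\Delta E_x^\delta\sum_{t=0}^\infty\beta^tc(x_t,a_t),\qquad 0<\beta<1.$$
We define the *lower value*, which appears in Schäl [20], and the *upper value* by
$$\varrho^-(c):=\liminf_{\beta\uparrow1}\,(1-\beta)\inf_XV_\beta,\qquad \varrho^+(c):=\inf\{r:(r,h,f)\text{ is a supersolution}\}.$$
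Both are finite, and $\varrho^-(c)\le J^*(x)\le\varrho^+(c)$ for all $x$ (Lemma 3.2).

DEFINITION 2.2. A nonempty Borel set $G\subset X$ is *absorbing* if $Q(G\mid x,a)=1$ for all $x\in G$ and $a\in A(x)$. An *exhaustion* is a nondecreasing sequence $\{C_k\}$ of Borel sets whose union contains an absorbing set. The *essential value* and the *gap* of $c$ are
$$\varrho^e(c):=\inf_{\{C_k\}}\ \sup_{k\ge1}\ \varrho^-(c+k1_{C_k}),\qquad \Gamma(c):=\max\{\varrho^e(c)-\varrho^+(c),\,0\},$$
where the infimum runs over all exhaustions. Both may be $+\infty$.

Informally, $\varrho^e(c)$ is the lowest cost rate available to a controller who must avoid the large members of some exhaustion. Note that $X$ itself is absorbing.

The ACOE is the equation
$$\varrho+\phi(x)=\min_{a\in A(x)}\Big[c(x,a)+\int_X\phi(y)\,Q(dy\mid x,a)\Big],\qquad x\in X.\tag{2.2}$$
A policy $f\in\Delta_0$ that attains the minimum at every $x$ is called *canonical*.

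DEFINITION 2.3. The cost $c$ is *regular* if (2.2) has a solution with $\varrho=\varrho^-(c)$ and $\phi\in\Phi_v^+$.

THEOREM 2.4. *Suppose that Assumption* 2.1 *holds and $\Gamma(c)>0$. Then $\varrho^-(c)=\varrho^+(c)=:\varrho^*$, and:*

(a) *$c$ is regular, and there are $\phi^*\in\Phi_v^+$ and $f^*\in\Delta_0$ such that*
$$\varrho^*+\phi^*=T\phi^*=c_{f^*}+Q_{f^*}\phi^*;$$

(b) $J(f^*,x)=J^*(x)=\lim_{\beta\uparrow1}(1-\beta)V_\beta(x)=\varrho^*$ *for every $x\in X$.*

The next theorem identifies the gap as a distance. We use the convention $\inf\emptyset=\infty$.

THEOREM 2.5. *Under Assumption* 2.1,
$$\inf\{\operatorname{osc}g:\ g\in B(X),\ c+g\text{ is not regular}\}=\Gamma(c).\tag{2.3}$$
*In fact, for each $\varepsilon>\Gamma(c)$ there is a measurable $g:X\to[-\varepsilon,0]$ for which even the ACOI*
$$\varrho^-(c+g)+\phi\ge g+T\phi\tag{2.4}$$
*has no solution $\phi\in\Phi_v^+$.*

In [10] the solution $\phi$ may be unbounded below. A change of cost reduces that situation to the present one.

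ASSUMPTION 2.6. The sets $A(x)$ are compact and Assumption 2.1(b) holds. For each $x$, the function $c(x,\cdot)$ is lower semicontinuous (l.s.c.) and $Qv(x,\cdot)$ is continuous. There are constants $\kappa_0,b\ge0$ and $0\le\alpha<1$ such that
$$|c|\le\kappa_0v\quad\text{and}\quad Qv\le\alpha v+b\quad\text{on }\mathbb K.$$

Under this assumption we put
$$\widehat c(x,a):=c(x,a)+\kappa[v(x)-Qv(x,a)],\qquad\kappa:=\frac{\kappa_0+1}{1-\alpha}.$$

THEOREM 2.7. *Suppose that Assumption* 2.6 *holds. Then $\widehat c$ satisfies Assumption* 2.1, *and*
$$\inf\{\operatorname{osc}g:\ g\in B(X),\text{ the ACOE for }c+g\text{ has no solution in }\mathbb R\times\Phi_v\}=\Gamma(\widehat c).$$
*In particular,* (2.2) *has a solution $(\varrho,\phi)\in\mathbb R\times\Phi_v$ if $\Gamma(\widehat c)>0$. Every such solution admits a canonical policy $f$, and $J(f,\cdot)=J^*(\cdot)=\varrho$.*

Remark 2.8. The hypotheses of [10] give $\Gamma(\widehat c)=\infty$ (Corollary 7.2). By Theorem 2.7, so does every sufficient condition for the ACOE that includes Assumption 2.6 and is unaffected by bounded perturbations of $c$. This applies to any ergodicity condition imposed on $Q$ alone. Such conditions therefore cover no model with a finite gap.

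**3. Lemmas on discounted problems.** In Sections 3–5, Assumption 2.1 is in force. Adding a constant to $c$, we also suppose that $c\ge0$. The two lemmas of this section are standard in substance (cf. [8, 20]).

LEMMA 3.1. (a) *If $u\in\Phi_v^+$, then $Tu$ is finite and measurable, and $Tu=c_f+Q_fu$ for some $f\in\Delta_0$.*

(b) *If $\{u_n\}\subset\Phi_v^+$ is bounded in norm, then*
$$T(\liminf u_n)\le\liminf Tu_n,\qquad\limsup Tu_n\le T(\limsup u_n).$$

Proof. (a) The function $Qu(x,\cdot)$ is finite. It is l.s.c., being the increasing limit of the continuous functions $Q(u\wedge n)(x,\cdot)$. So $c(x,\cdot)+Qu(x,\cdot)$ has compact sublevel sets, and Proposition 8.1 applies.

(b) Let $w_n:=\inf_{m\ge n}u_m\uparrow w$. Fix $x$ and put $l:=\lim Tw_n(x)$. The sets $\{a:c(x,a)+Qw_n(x,a)\le l\}$ are nonempty, compact and decreasing. At a common point $a$, monotone convergence gives $c(x,a)+Qw(x,a)\le l$. Hence $Tw(x)\le l\le\liminf Tu_n(x)$. The second inequality follows from Fatou's lemma, applied for each fixed action with the integrable majorant $v\sup_n\|u_n\|_v$. ∎

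LEMMA 3.2. *Let $(r,h,f)$ be a supersolution.*

(a) *The iterates $U_0:=0$, $U_{n+1}:=T(\beta U_n)$ increase to $V_\beta$, and*
$$V_\beta\le h+r/(1-\beta).\tag{3.1}$$
*There is $f_\beta\in\Delta_0$ such that*
$$V_\beta=T(\beta V_\beta)=c_{f_\beta}+\beta Q_{f_\beta}V_\beta=\sum_{t\ge0}\beta^tQ_{f_\beta}^tc_{f_\beta}.$$

(b) $(1-\beta)\inf_XV_\beta\le r$, *and* $\varrho^-(c)\le J^*(x)\le J(f,x)\le r$ *for all $x$.*

(c) *As functions of $g\in B(X)$, the values $\varrho^-(c+g)$, $\varrho^+(c+g)$ and $\varrho^e(c+g)$ are nondecreasing and commute with the addition of constants. The first is concave.*

(d) *If $g_n\uparrow g$ pointwise, with $g_n,g\in B(X)$, then $V_\beta(x;c+g_n)\uparrow V_\beta(x;c+g)$.*

Proof. (a) From (2.1) we get $r+h\ge\inf h$, so $r\ge0$. The function $Y:=h+r/(1-\beta)$ satisfies $T(\beta Y)\le Y$. Hence $U_n\uparrow U\le Y$, and $U=T(\beta U)$ by Lemma 3.1(b). If $f_\beta$ attains this minimum, iteration gives
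$$U\ge\sum_{t\ge0}\beta^tQ^t_{f_\beta}c_{f_\beta}\ge V_\beta.$$
By backward induction, $U_n$ is at most the $n$-stage discounted cost of any policy. So $U\le V_\beta$.

(b) For the first claim, apply (3.1) to the supersolution $(r,h-\inf h,f)$. The Abelian inequality for nonnegative sequences gives $\limsup_{\beta\uparrow1}(1-\beta)V_\beta(x)\le J(\delta,x)$ for every $\delta$. By (2.1), the $n$-stage cost of $f$ is at most $nr+h$.

(c) Monotonicity and the behaviour under constants follow from the definitions. The number $\inf_xV_\beta(x;c+g)$ is an infimum of affine functions of $g$, and a lower limit of concave functions is concave.

(d) We may assume $g_1\ge0$. The limit $U$ of the functions $V_\beta(\cdot\,;c+g_n)$ is at most $V_\beta(\cdot\,;c+g)$. By Lemma 3.1(b), $U=g+T(\beta U)$. So $U$ dominates the iterates in (a) for the cost $c+g$, and hence their limit. ∎

Inequality (3.1) and parts (b)–(d) are unaffected by adding a constant to the cost. We may therefore use them for every $c+g$ with $g\in B(X)$.

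**4. Lemmas on the gap condition.** Put
$$m_\beta:=\inf_XV_\beta,\qquad j_\beta:=(1-\beta)m_\beta\ge0,\qquad\phi_\beta:=V_\beta-m_\beta\in\Phi_v^+.$$
The discounted equation then reads
$$j_\beta+\phi_\beta=T(\beta\phi_\beta)=c_{f_\beta}+\beta Q_{f_\beta}\phi_\beta.\tag{4.1}$$
Call a Borel set $C$ an *$r$-core* if $\varrho^-(c+P1_C)>r$ for some $P>0$. If $r<\varrho^e(c)$, then every exhaustion has a member that is an $r$-core. The next lemma shows that the values of $\phi_\beta$ on a core control it on all of $X$.

LEMMA 4.1. *Let $(r,h,f)$ be a supersolution and $C$ an $r$-core. Then $C\ne\emptyset$, and:*

(a) *there is $w\in\Phi_v^+$ such that, for all $\beta\in(0,1)$,*
$$\phi_\beta\le\sup_C\phi_\beta+h+(r-j_\beta)w;$$

(b) $\limsup_{\beta\uparrow1}\inf_C\phi_\beta<\infty$.

Proof. The set $C$ is nonempty because $\varrho^-(c)\le r$. Choose $P>0$ and a discount factor $\theta$ such that $W:=V_\theta(\cdot\,;c+P1_C)$ satisfies
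$$(1-\theta)\inf_XW=r+\varepsilon\quad\text{with }\varepsilon>0.\tag{4.2}$$

(a) The triplet $(r+P,h,f)$ is a supersolution for $c+P1_C$. So, by (3.1),
$$w:=\frac1\varepsilon\Big(h+\frac{r+P}{1-\theta}-W\Big)\in\Phi_v^+.$$
Outside $C$ we have $W\le c_f+\theta Q_fW\le c_f+Q_fW-(r+\varepsilon)$. Together with (2.1), this gives
$$Q_fw\le w-1\quad\text{on }X\setminus C.$$
We may assume that $L:=\sup_C\phi_\beta$ is finite. Since $j_\beta\le r$, the function $Y:=L+h+(r-j_\beta)w$ is nonnegative. Outside $C$,
$$c_f+\beta Q_f(m_\beta+Y)\le\beta m_\beta+c_f+Q_fY\le\beta m_\beta+Y+r-(r-j_\beta)=m_\beta+Y.$$
On $C$ we have $V_\beta\le m_\beta+Y$. By induction, the iterates $U_n\le V_\beta$ of Lemma 3.2(a) satisfy $U_n\le m_\beta+Y$ on $X$. Letting $n\to\infty$ proves (a).

(b) Let $\beta\ge(1+\theta)/2$. Choose $x$ with $(1-\theta)\phi_\beta(x)\le\varepsilon/2$, and define the probability measure
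$$\mu:=(1-\theta)\sum_{t\ge0}\theta^tQ_{f_\beta}^t(\cdot\mid x).$$
We write $\mu(u)$ for $\int u\,d\mu$. By (4.1),
$$j_\beta+\phi_\beta=\big[c_{f_\beta}+(\beta-\theta)Q_{f_\beta}\phi_\beta\big]+\theta Q_{f_\beta}\phi_\beta.$$
Iterating with discount factor $\theta$ and dropping the nonnegative remainder, we get
$$\mu(c_{f_\beta})+(\beta-\theta)\,\mu(Q_{f_\beta}\phi_\beta)\le j_\beta+(1-\theta)\phi_\beta(x)\le r+\varepsilon/2.\tag{4.3}$$
On the other hand, $f_\beta$ is admissible in the problem that defines $W$. So (4.2) gives $\mu(c_{f_\beta})+P\mu(C)\ge r+\varepsilon$, and hence $\mu(C)\ge\varepsilon/(2P)$. Using (4.3) once more,
$$\mu(\phi_\beta)=(1-\theta)\phi_\beta(x)+\theta\mu(Q_{f_\beta}\phi_\beta)\le\frac\varepsilon2+\frac{2r+\varepsilon}{1-\theta}.$$
Thus $\inf_C\phi_\beta\le\mu(\phi_\beta)/\mu(C)$ is bounded independently of $\beta$. ∎

The following lemma takes the place of the equicontinuity argument in [10].

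LEMMA 4.2. *Let $\{u_n\}\subset\Phi_v^+$ be bounded in norm, let $\varepsilon_n\to0$, and suppose that*
$$u_n(x)\le\varepsilon_nc(x,a)+Qu_n(x,a)\quad\text{for all }(x,a)\in\mathbb K.\tag{4.4}$$
*Let $m$ be a real number such that $\limsup u_n\le m$ on $X$ and $u_n(z)\to m$ for some state $z$. Then a subsequence of $\{u_n\}$ converges to $m$ at every point of an absorbing set.*

Proof. By Proposition 8.1, there are $f_1,f_2,\ldots\in\Delta_0$ such that $\{f_i(x)\}$ is dense in $A(x)$ for each $x$. Put
$$M:=\sum_{i\ge1}2^{-i}Q_{f_i},\qquad d_n:=\min\{|u_n-m|,1\}.$$

Suppose that $d_n(x)\to0$ along some subsequence, for some $x$, and let $a\in A(x)$. Along this subsequence, (4.4) gives $\liminf Q(u_n-m)(x,a)\ge0$. Also $Q(u_n-m)^+(x,a)\to0$ by dominated convergence. Since $|s|=2s^+-s$, it follows that $Q|u_n-m|(x,a)\to0$. Thus, along any subsequence,
$$d_n(x)\to0\quad\text{implies}\quad Md_n(x)\to0.\tag{4.5}$$

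We claim that $M^kd_n(z)\to0$ for each $k\ge0$. This holds for $k=0$. Suppose that it holds for $k$. Then every subsequence has a further subsequence along which $d_n\to0$ almost everywhere for $M^k(\cdot\mid z)$. By (4.5) and bounded convergence, $M^{k+1}d_n(z)\to0$ along the latter. This proves the claim for $k+1$.

Consequently, $d_n\to0$ in $L^1(\lambda)$, where $\lambda:=\sum_{k\ge0}2^{-k-1}M^k(\cdot\mid z)$. Pass to a subsequence that converges $\lambda$-a.e. Let $N$ be the Borel set on which this subsequence does not tend to $0$, and put
$$G:=\{x:M^k(N\mid x)=0\text{ for all }k\ge0\}.$$
Then $z\in G$, $G\cap N=\emptyset$, and $M(G\mid x)=1$ for $x\in G$. So $Q(G\mid x,f_i(x))=1$ for all $x\in G$ and all $i$. By Assumption 2.1(b), $G$ is absorbing. ∎

LEMMA 4.3. *If $\Gamma(c)>0$, then $\limsup_{\beta\uparrow1}\|\phi_\beta\|_v<\infty$.*

Proof. Fix a supersolution $(r,h,f)$ with $r<\varrho^e(c)$. By Lemma 4.1(a), each $r$-core $C$ has a constant $K_C$ such that
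$$\phi_\beta\le\sup_C\phi_\beta+K_Cv\quad\text{for all }\beta.\tag{4.6}$$
The sets $\{v\le k\}$ form an exhaustion, so one of them, say $D$, is an $r$-core. By (4.6), it suffices to bound the finite numbers $\sup_D\phi_\beta$ as $\beta\uparrow1$.

Suppose instead that $1\le L_n:=\sup_D\phi_{\beta_n}\to\infty$ for some $\beta_n\uparrow1$. Put $u_n:=\phi_{\beta_n}/L_n$. Then
$$\sup_Du_n=1,\qquad0\le u_n\le1+K_Dv/L_n.$$
By (4.1), inequality (4.4) holds with $\varepsilon_n=1/L_n$. Let $\overline u:=\limsup u_n$ and $m:=\sup_X\overline u\le1$.

We first show that this supremum is attained. If it is not, the sets
$$\{x:u_n(x)\le m-1/k\text{ for all }n\ge k\},\qquad k\ge1,$$
increase to $X$, so one of them is an $r$-core. For that $k$, (4.6) gives $\overline u\le m-1/k$ on all of $X$. This contradicts the definition of $m$.

Hence $\overline u(z)=m$ for some $z$. Pass to a subsequence with $u_n(z)\to m$, and then to the subsequence given by Lemma 4.2. After relabelling, the sets
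$$\{x:|u_n(x)-m|\le1/4\text{ for all }n\ge k\},\qquad k\ge1,$$
form an exhaustion. Let $C$ be a member that is an $r$-core. By Lemma 4.1(b), $\inf_Cu_n\to0$, so $m\le1/4$. But (4.6) gives, for large $n$,
$$1=\sup_Du_n\le m+\frac14+\frac{K_C\sup_Dv}{L_n},$$
so $m\ge3/4$. This contradiction proves the lemma. ∎

**5. Proof of Theorem 2.4.** We first obtain two opposite optimality inequalities, as in [11], and then use monotone iteration, as in [9]. The gap provides the comparison that links these two steps.

Put $\varrho^*:=\varrho^-(c)$. By Lemma 4.3, we can choose $\beta_n\uparrow1$ with $j_{\beta_n}\to\varrho^*$ and $\sup_n\|\phi_{\beta_n}\|_v<\infty$. The functions
$$\underline\phi:=\liminf\phi_{\beta_n},\qquad\overline\phi:=\limsup\phi_{\beta_n}$$
belong to $\Phi_v^+$. From (4.1) and Lemma 3.1(b),
$$\varrho^*+\underline\phi\ge T\underline\phi,\qquad\varrho^*+\overline\phi\le T\overline\phi.\tag{5.1}$$
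Let $f$ attain the minimum in $T\underline\phi$. Then $(\varrho^*,\underline\phi,f)$ is a supersolution, and so $\varrho^+(c)=\varrho^*<\varrho^e(c)$.

It follows that some set $D=\{v\le k\}$ is a $\varrho^*$-core. The number $L:=\sup_n\sup_D\phi_{\beta_n}$ is finite. Apply Lemma 4.1(a) to $D$ and the *new* supersolution $(\varrho^*,\underline\phi,f)$. This gives $w\in\Phi_v^+$, independent of $n$, with
$$\phi_{\beta_n}\le L+\underline\phi+(\varrho^*-j_{\beta_n})w.$$
Letting $n\to\infty$, we obtain
$$\overline\phi\le\underline\phi+L.\tag{5.2}$$

Define $\psi_0:=\underline\phi+L$ and $\psi_{k+1}:=T\psi_k-\varrho^*$. By (5.1), (5.2) and the monotonicity of $T$,
$$\psi_0\ge\psi_1\ge\cdots\ge\overline\phi\ge0.$$
The limit $\phi^*$ lies in $\Phi_v^+$, and $\varrho^*+\phi^*=T\phi^*$ by Lemma 3.1(b). Lemma 3.1(a) supplies $f^*$. This proves (a).

Since $(\varrho^*,\phi^*,f^*)$ is a supersolution, Lemma 3.2(b) gives $J(f^*,x)=J^*(x)=\varrho^*$. Finally, (3.1) gives
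$$j_\beta\le(1-\beta)V_\beta(x)\le\varrho^*+(1-\beta)\phi^*(x),$$
and $\liminf_{\beta\uparrow1}j_\beta=\varrho^*$. This proves (b). ∎

**6. Proofs of Theorems 2.5 and 2.7.** The perturbation that destroys solvability is built by a gliding hump argument.

LEMMA 6.1. *Let Assumption* 2.1 *hold, and let $\varepsilon>0$ satisfy $\varrho^e(c)<\varrho^-(c)+\varepsilon$. Then there are a measurable $g:X\to[-\varepsilon,0]$ and a state $z$ such that*
$$\sup_{0<\beta<1}\Big[V_\beta(z;c+g)-\frac{\varrho^-(c+g)}{1-\beta}\Big]=\infty.\tag{6.1}$$

Proof. Choose $t_1\in(0,\varepsilon)$ and an exhaustion $\{C_k\}$ such that
$$\sup_k\varrho^-(c+k1_{C_k})<\varrho^-(c)+t_1.$$
Choose $t_2,t_3,\ldots>0$ with $\sum_{i\ge1}t_i=\varepsilon$. Put $B_k:=X\setminus C_k$, and let $z$ belong to an absorbing subset of $\bigcup_kC_k$.

For $d\in c+B(X)$ and $t\ge0$, define
$$\Lambda(d,t):=\lim_{k\to\infty}\varrho^-(d-t1_{B_k}).$$
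The sequence on the right is nondecreasing and bounded. By Lemma 3.2(c), $\Lambda(d,\cdot)$ is concave, and $\Lambda(d,0)=\varrho^-(d)$. No policy reaches $\bigcap_kB_k$ from $z$, so Lemma 3.2(d) gives
$$\lim_{k\to\infty}V_\beta(z;d-\varepsilon1_{B_k})=V_\beta(z;d).\tag{6.2}$$

We construct costs $d_1:=c,d_2,d_3,\ldots$ such that
$$\lambda_i:=\Lambda(d_i,t_i)<\varrho^-(d_i).\tag{6.3}$$
For $i=1$ this follows from the choice of the exhaustion, because $c-t_11_{B_k}=c+t_11_{C_k}-t_1$.

Suppose that $d_i$ satisfies (6.3). By the definition of $\varrho^-$, there is $\beta_i$ with
$$V_{\beta_i}(z;d_i)>\frac{\lambda_i}{1-\beta_i}+i.$$
Concavity and (6.3) give $\Lambda(d_i,t_i+t_{i+1})<\lambda_i$. Using (6.2), we can therefore choose $k_i$, larger than all the preceding indices, such that both
$$V_{\beta_i}(z;d_i-\varepsilon1_{B_{k_i}})\ge\frac{\lambda_i}{1-\beta_i}+i\tag{6.4}$$
and
$$\varrho^-(d_i-t_i1_{B_{k_i}})>\Lambda(d_i,t_i+t_{i+1}).$$
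Put $d_{i+1}:=d_i-t_i1_{B_{k_i}}$. Since $B_k\subset B_{k_i}$ for $k\ge k_i$,
$$\Lambda(d_{i+1},t_{i+1})\le\Lambda(d_i,t_i+t_{i+1})<\varrho^-(d_{i+1}).$$
So the construction continues.

Let $g:=-\sum_it_i1_{B_{k_i}}$. For every $i$,
$$d_i-\varepsilon1_{B_{k_i}}\le c+g\le d_{i+1}.$$
The right inequality gives $\varrho^-(c+g)\le\varrho^-(d_{i+1})\le\lambda_i$. The left inequality and (6.4) then show that the bracket in (6.1) is at least $i$ at $\beta=\beta_i$. ∎

Proof of Theorem 2.5. Let $\operatorname{osc}g<\Gamma(c)$. Constants do not affect regularity, so we may assume $\inf g=0$. By Lemma 3.2(c),
$$\varrho^+(c+g)\le\varrho^+(c)+\operatorname{osc}g<\varrho^e(c)\le\varrho^e(c+g).$$
So $c+g$ is regular by Theorem 2.4.

Now let $\varepsilon>\Gamma(c)$. By Lemma 3.1(a), a solution of (2.4) yields a supersolution for $c+g$ with constant $\varrho^-(c+g)$. If $\varrho^+(c)>\varrho^-(c)$, there is none for $g=0$. If $\varrho^+(c)=\varrho^-(c)$, then Lemma 6.1 applies. For the function $g$ that it provides, such a supersolution would contradict (6.1), by (3.1). This proves the last assertion of the theorem, and (2.3) follows. ∎

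For costs that dominate the weight, the condition on the constant in Definition 2.3 is automatic.

LEMMA 6.2. *Let Assumption* 2.1 *hold, and suppose that $c-\eta v$ is bounded below for some $\eta>0$. If $(\varrho,\phi)\in\mathbb R\times\Phi_v^+$ solves* (2.2), *then $\varrho=\varrho^-(c)$.*

Proof. Lemma 3.2(b) gives $\varrho^-(c)\le\varrho$. Adding a constant, we may assume $c\ge\eta v$, so that $\phi\le Kc$ on $\mathbb K$ for some $K$. Then
$$U:=\sum_{t\ge0}\beta^tQ_{f_\beta}^t\phi\le KV_\beta<\infty.$$
Apply $\sum_t\beta^tQ^t_{f_\beta}$ to the inequality $\varrho+\phi\le c_{f_\beta}+Q_{f_\beta}\phi$. This gives $\varrho/(1-\beta)+U\le V_\beta+U/\beta$, and hence
$$\varrho\le(1-\beta)V_\beta(x)\,[1+K(1-\beta)/\beta]\quad\text{for all }x.$$
Taking the infimum over $x$ and letting $\beta\uparrow1$, we get $\varrho\le\varrho^-(c)$. ∎

Proof of Theorem 2.7. The cost $\widehat c$ is l.s.c. in the action, and
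$$v-\kappa b\le\widehat c\le(\kappa_0+\kappa)v.\tag{6.5}$$
With $\lambda:=(\kappa_0+\kappa)/(1-\alpha)$, the triplet $(\lambda b,\lambda v,f)$ is a supersolution for $\widehat c$ for any $f\in\Delta_0$. So $\widehat c$ satisfies Assumption 2.1. The drift inequality also gives
$$E_x^\delta v(x_n)\le v(x)+b/(1-\alpha)\quad\text{for all }\delta,x,n.\tag{6.6}$$

Let $g\in B(X)$ and $\phi\in\Phi_v$, and put $\psi:=\phi+\kappa v$. Then
$$\widehat c+g+Q\psi-\psi=c+g+Q\phi-\phi\quad\text{on }\mathbb K.$$
So $(\varrho,\phi)$ solves the ACOE for $c+g$ if and only if $(\varrho,\psi)$ solves it for $\widehat c+g$. Moreover,
$$Q\phi=Q(\phi+\|\phi\|_vv)-\|\phi\|_vQv$$
is l.s.c. in the action. By Proposition 8.1, every solution therefore admits a canonical policy $f$.

We claim that $\psi$ is bounded below for every solution. Choose $K>0$ with $\psi\ge-Kv$. By (6.5), there is a constant $b'$ such that
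$$Q_f\psi\le\psi-v+b'\le(1+1/K)\psi+b'.$$
Hence $Q_f^n(\psi+Kb')\le(1+1/K)^n(\psi+Kb')$ for all $n$. By (6.6), the left side is bounded in $n$ at each state. This forces $\psi\ge-Kb'$.

By Lemma 6.2, $\widehat c+g$ is then regular. Thus the ACOE for $c+g$ has a solution in $\mathbb R\times\Phi_v$ exactly when $\widehat c+g$ is regular. The formula now follows from Theorem 2.5.

Finally, let $(\varrho,\phi)$ solve (2.2). Iteration shows that the $n$-stage cost of any policy $\delta$ is at least $n\varrho+\phi(x)-E_x^\delta\phi(x_n)$, with equality for a canonical policy $f$. Dividing by $n$ and using (6.6), we get $J(f,\cdot)=J^*(\cdot)=\varrho$. ∎

**7. Corollaries and concluding remarks.** The essential value can be bounded below by means of test functions.

LEMMA 7.1. *Let Assumption* 2.1 *hold and let $s\in\mathbb R$. Suppose that for every exhaustion $\{C_k\}$ there are an index $k$ and a nonnegative $u\in B(X)$ such that*
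$$c(x,a)+u(x)-Qu(x,a)\ge s\quad\text{for all }x\notin C_k,\ a\in A(x).$$
*Then $\varrho^e(c)\ge s$.*

Proof. For large $l\ge k$ we have $c+l1_{C_l}\ge s+Qu-u\ge s+\beta Qu-u$ on all of $\mathbb K$. The discounted sum telescopes, so $V_\beta(\cdot\,;c+l1_{C_l})\ge s/(1-\beta)-\sup u$. Hence $\varrho^-(c+l1_{C_l})\ge s$. ∎

COROLLARY 7.2. *Let Assumption* 2.6 *hold. Suppose that there is a probability measure $\nu$ with $\nu(v)<\infty$ such that each $(x,a)\in\mathbb K$ has a number $p\in[0,1]$ with*
$$Q(\cdot\mid x,a)\ge p\,\nu(\cdot),\qquad Qv(x,a)\le p\,\nu(v)+\alpha v(x).$$
*Then $\Gamma(\widehat c)=\infty$.*

Proof. Let $G$ be absorbing. If $\nu(G)<1$, then $p=0$ for all pairs with $x\in G$. This gives $\inf_Gv\le\alpha\inf_Gv$, which is impossible. So $\nu(G)=1$.

Every exhaustion therefore has a member whose complement $B$ satisfies $\nu(v1_B)\le(1-\alpha)/2$. Given $R\ge1$, put
$$\lambda:=\frac{2R}{1-\alpha},\qquad u:=\lambda\min\{v,R\}1_B.$$
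If $x\in B$ and $v(x)\le R$, then the positivity of the measure $Q(\cdot\mid x,a)-p\nu$ gives
$$Qu(x,a)\le\lambda[\alpha v(x)+\nu(v1_B)]\le u(x)-R.$$
If $x\in B$ and $v(x)>R$, then $Qu(x,a)\le u(x)$. In both cases (6.5) gives $\widehat c+u-Qu\ge R-\kappa b$. Since $R$ is arbitrary, Lemma 7.1 yields $\varrho^e(\widehat c)=\infty$. ∎

After $v$ is rescaled, Assumptions 2.2 and 2.4(a), (b) of [10] imply the hypotheses of Corollary 7.2, because each pair $(x,a)$ lies on the graph of a stationary policy. Under Assumption 2.7 of [10], the functions $c$ and $Q\phi$ are continuous on $\mathbb K$, so every solution $\phi\in\Phi_v$ is continuous by Berge's maximum theorem. Thus Theorems 2.6 and 2.8 of [10] follow from Theorem 2.7.

The next corollary needs no uniform drift condition, and its Doeblin inequality concerns only the cheap state–action pairs.

COROLLARY 7.3. *Let Assumption* 2.1 *hold, let $s\in\mathbb R$, and put $\mathbb K_s:=\{(x,a)\in\mathbb K:c(x,a)<s\}$. Suppose that, for some probability measure $\nu$ and some $p>0$, one of the following holds:*

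(i) *$\nu(G)=1$ for every absorbing set $G$, and there is $\eta>0$ such that $Q(B\mid x,a)\le1-p$ whenever $(x,a)\in\mathbb K_s$ and $\nu(B)\le\eta$;*

(ii) *$s>\varrho^+(c)$, and $Q(\cdot\mid x,a)\ge p\,\nu(\cdot)$ for all $(x,a)\in\mathbb K_s$.*

*Then $\varrho^e(c)\ge s$. In particular, the conclusions of Theorem* 2.4 *hold if $s>\varrho^+(c)$.*

Proof. Under (i), every exhaustion has a member whose complement $B$ satisfies $\nu(B)\le\eta$. Apply Lemma 7.1 with $u=\lambda1_B$, where $\lambda\ge0$ and $\inf c+\lambda p\ge s$.

Under (ii), let $G$ be absorbing. If no pair in $\mathbb K_s$ had its state in $G$, we would have $V_\beta\ge s/(1-\beta)$ on $G$, contrary to (3.1). So such a pair exists, and the minorization gives $\nu(G)=1$. Hence (i) holds with $\eta=1/2$ and with $p/2$ in place of $p$. ∎

Condition (ii) is similar to the small set hypothesis of [3], where the kernel is assumed strong Feller and stabilizability is expressed differently. Here no continuity in the state is required.

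COROLLARY 7.4. *Under Assumption* 2.1, *let $\mathcal R:=\{g\in B(X):c+g\text{ is regular}\}$. The interior of $\mathcal R$ is $\{g:\Gamma(c+g)>0\}$, and the rest of $\mathcal R$ is meagre in $B(X)$.*

Proof. The first assertion follows from (2.3), applied to $c+g$. For the second, consider the sets
$$Z_n:=\Big\{g:V_\beta(\cdot\,;c+g)\le\frac{\varrho^-(c+g)}{1-\beta}+nv\text{ for all }\beta\Big\}.$$
They are closed, because $V_\beta(x;c+g)$ and $\varrho^-(c+g)$ are Lipschitz in $g$. They cover $\mathcal R$ by (3.1). If $g\in\mathcal R$ and $\Gamma(c+g)=0$, then $\varrho^e(c+g)=\varrho^-(c+g)$. By Lemma 6.1, $g$ is then interior to no $Z_n$. So $g$ lies on the boundary of some $Z_n$, which is nowhere dense. ∎

Thus, outside a meagre set of perturbations, a positive gap is necessary as well as sufficient for regularity.

EXAMPLE 7.5. Let $X=\mathbb R$, $v(x)=1+x^2$ and $A(x)=\mathbb R\cup\{\partial\}$, where $\partial$ is an isolated point. An action $a\in\mathbb R$ costs $x^2+a^2$ and moves the state to $x+a+\xi$. The noise $\xi$ has mean $0$, finite variance $\sigma^2$ and an arbitrary density. The action $\partial$ leaves the state at $x$ and costs $\ell(x)$, where $\ell\ge0$ is measurable. This model has transient policies, as well as a policy that fixes every state. With $\ell_0:=\inf\ell$ and $\tau:=(1+\sqrt5)/2$, we show that
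$$\Gamma(c)=\max\{\ell_0-\tau\sigma^2,\,0\}.\tag{7.1}$$

In the model without $\partial$, the pair $(\tau\sigma^2,\tau x^2)$ solves the ACOE, and the lower value is $\tau\sigma^2$ by Lemma 6.2. A supersolution of the full model with $r<\ell_0$ never uses $\partial$. Hence
$$\min\{\ell_0,\tau\sigma^2\}\le\varrho^+(c)\le\tau\sigma^2.$$
Assumption 2.1(b) holds because translation is continuous in $L^1$.

By Fubini's theorem, the absorbing sets are the Borel sets with Lebesgue-null complement. The laws of $y+\xi$, with $y$ in a bounded set, are uniformly absolutely continuous with respect to the standard normal law $\nu$. So Corollary 7.3(i) gives $\varrho^e(c)\ge\ell_0$. The constant exhaustion $C_k=\mathbb R\setminus\{x\}$ gives $\varrho^e(c)\le\ell(x)$ for every $x$. Thus $\varrho^e(c)=\ell_0$, and (7.1) follows.

Remark 7.6. Both outcomes occur when the gap is zero. In Example 7.5, take $\ell\equiv\tau\sigma^2$. Comparison with $\ell\equiv\tau\sigma^2+\eta$, as $\eta\downarrow0$, gives $\varrho^-(c)=\tau\sigma^2$. So $c$ is regular, with $\phi(x)=\tau x^2$. Now take $\ell$ with $\ell_0<\tau\sigma^2$ and $\ell(x)>\ell_0$ for all $x$. Then $\varrho^-(c)\le\ell_0$. A supersolution with constant $\varrho^-(c)$ could never use $\partial$, so its constant would be at least $\tau\sigma^2$. Hence $c$ is not regular.

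Our results therefore do not decide individual costs with zero gap. They also do not cover transition laws that are only weakly continuous, such as those in [7, 14].

**8. Appendix.** We use the following fact [15, Theorems 12.13 and 28.8]. If $D\subset X\times A$ is a Borel set with compact sections $D_x$, then its projection on $X$ is Borel. On that projection there are Borel maps $f_1,f_2,\ldots$ such that $\{f_i(x)\}$ is a dense subset of $D_x$ for each $x$.

PROPOSITION 8.1. *Let $w:\mathbb K\to\mathbb R$ be measurable, and suppose that $\{a\in A(x):w(x,a)\le r\}$ is compact for all $x$ and $r$. Then:*

(a) *$w_*(x):=\min_{A(x)}w(x,a)$ exists and is measurable, and $w_*(x)=w(x,f(x))$ for some $f\in\Delta_0$ and all $x$;*

(b) *there are $f_1,f_2,\ldots\in\Delta_0$ such that $\{f_i(x)\}$ is dense in $A(x)$ for every $x$.*

Proof. The minimum exists by compactness. The set $\{w_*\le r\}$ is the projection of $\{w\le r\}$, so it is Borel. For $j=0,1,\ldots$, the set $\{(x,a)\in\mathbb K:w(x,a)\le w_*(x)+j\}$ is Borel and has nonempty compact sections. The case $j=0$ gives (a). These sets cover $\mathbb K$, so their selectors together give (b). ∎
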